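# Beyond Matrix Methods: Robust Overcomplete Tensor Decomposition under a Constant Fraction of Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust CP decomposition asks for the rank-one components of a tensor some of whose entries have been overwritten. We give a polynomial-time algorithm that tolerates a constant fraction of adversarial corruptions in every slice, with a constant that does not depend on the rank or the dimension. It applies to order-$d$ tensors with random components of comparable weights, up to rank $r=n^{d/2}/\mathrm{polylog}(n)$, and needs only $rn^{d/2}\,\mathrm{polylog}(n)$ observed entries. Up to logarithms, these are the best rank and sample bounds known for polynomial-time algorithms with no corruptions at all. The algorithm alternates between trimming the residual and a sum-of-squares projection, and converges linearly to the true tensor. In particular, for third-order tensors it corrects a constant fraction of errors at ranks where every slice and every flattening has full matrix rank.

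## 1 Introduction

This paper studies how many gross errors an efficient tensor decomposition can correct. On a set $\Omega\subseteq[n]^d$ of entries, where $d\ge3$, we observe

$$T=L^*+S^*+Z,\qquad L^*=\sum_{i=1}^r\sigma_i\,u_{i,1}\otimes\cdots\otimes u_{i,d}.\tag{1}$$

Here $S^*$ is sparse and $Z$ is optional dense noise. An adversary chooses both after seeing $L^*$ and $\Omega$. The goal is to recover $L^*$ and its rank-one terms.

Anandkumar, Jain, Shi and Niranjan [1] asked whether the CP structure allows one to correct more errors than matrix robust PCA, applied to the slices or to a flattening. They treated orthogonal third-order tensors and argued for an advantage when $S^*$ is block structured. That model allows $O(n^{8/3})$ corrupted entries, a vanishing fraction. Without block structure, their method tolerates a fraction $O(1/(r\sqrt n))$, below the $O(1/r)$ of matrix methods. They suggested that the tensor constraints add little in this case.

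For typical tensors we prove the opposite. Unstructured adversarial errors can be corrected at a constant rate, including in the overcomplete regime $r\gg n$.

### 1.1 Summary of Results

**Proposed method:** The algorithm discards the largest residuals in each slice, takes a gradient step on the remaining entries, and projects back to rank $r$. The projection is a sum-of-squares (SoS) relaxation of constant degree.

**Guaranteed recovery:** Theorem 1 shows that $O(\log(n/\delta))$ iterations give error $\delta$, plus a constant multiple of the dense noise. The tolerated fraction of corruptions is optimal up to a constant factor. Symmetric tensors are covered by Corollary 2.

**Superiority over matrix robust PCA:** The table gives guarantees for $d=3$, omitting logarithms, incoherence and condition numbers. The first three rows assume only deterministic incoherence. The last two assume random components.

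| Method | Rank | Adversarial fraction | Observed entries |
|---|---|---|---|
| Matrix robust PCA on slices [13, 19] | $r<n$ | $1/r$ | $n^3$ |
| Orthogonal CP, unstructured errors [1] | $r<n$ | $1/(r\sqrt n)$ | $n^3$ |
| Tucker robust PCA [9] | $r<n$ | $1/r^3$ | $n^3$ |
| Overcomplete completion [15] | $r\le n^{3/2}$ | none | $rn^{3/2}$ |
| This paper | $r\le n^{3/2}$ | constant | $rn^{3/2}$ |

**Overview of techniques:** Trimming makes progress if the current estimation error is spread over many entries. The difficulty is that the adversary can hide a constant fraction of the true components and plant false ones whose sum is sparse. The proof has three steps.

*(i)* We give an SoS proof that the decomposition is stable in Frobenius norm: the total squared distance of the candidate components from the span of the true ones is at most a constant times the squared error of the tensor. The inequality has no additive error, which is what permits exact recovery.

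*(ii)* We split the error of the relaxed projection into a tangent vector at $L^*$, a contribution of false components, and a small second-order term. The false components are spread because the program enforces a fourth-moment bound. The tangent vector is spread by a probabilistic argument. This last fact needs no SoS certificate, because a pseudo-expectation of tangent vectors is an actual tangent vector.

*(iii)* We transfer these properties to $\Omega$, uniformly over all possible iterates.

### 1.2 Applications

**Overcomplete latent variable models with corrupted moments:** The cross moments of a multi-view mixture have the form of $L^*$. In the robust moment estimation problem proposed in [1], $Z$ is sampling error and $S^*$ consists of biased or manipulated moments. For random views with comparable weights, Theorem 1 learns far more hidden states than there are observed dimensions, even when a constant fraction of the moments is wrong.

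### 1.3 Related Work

**Robust matrix decomposition:** Incoherent matrices can be recovered from a constant fraction of randomly located errors [6], and from a fraction of order $1/r$ of adversarial errors per row and column [7, 13, 19]. Our outer loop follows the alternating scheme of [19, 1]. The trimming rule is the slice version of that of Yi et al. [24].

**Robust tensor decomposition:** The guarantees for Tucker models in [5, 9] require low multilinear rank, and the tolerated fraction decays polynomially with it. Atomic norm minimization [10] uses the CP structure but is NP-hard in general. We know of no earlier polynomial-time guarantee for overcomplete tensors with a constant fraction of adversarial errors.

**Overcomplete decomposition and completion:** Random third-order tensors can be decomposed up to rank $n^{3/2}/\mathrm{polylog}(n)$ [11, 18]. Following [3, 20], Kivva and Potechin [15] obtained exact completion and decomposition from $rn^{d/2}\mathrm{polylog}(n)$ uncorrupted entries, with arbitrary weights. There is evidence that the factor $n^{d/2}$ is a barrier for polynomial time, both for the rank [23] and, when $d=3$, for the sample size [3]. Jha, Mazzali and Xu [14] exceed this rank in subexponential time.

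**Sum of squares:** We borrow several ideas. Searching for a solution together with a certificate of its regularity comes from robust statistics [12, 16]. Fourth-moment certificates for subspaces come from [2]. The matrix in Lemma 1(iii) is a variant of that of Ge and Ma [11], and the bound for sparse sign tensors in Lemma 3 follows [3, 20].

## 2 Proposed Algorithm

**Notations:** For vectors and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\|\cdot\|_q$ is the entrywise $\ell_q$ norm, and $\circ$ is the entrywise product. For matrices, $\|\cdot\|$ is the spectral norm. A family of vectors is *$b$-Bessel* if the matrix $M$ with these columns satisfies $\|M\|^2\le b$. We write $Y_A$ for $Y$ with the entries outside $A$ set to zero, and $\mathrm{tail}_\theta(Y)=(|Y|-\theta)_+$ entrywise. With sampling rate $p$, put $\langle Y,Y'\rangle_\Omega=p^{-1}\langle Y_\Omega,Y'_\Omega\rangle$, with associated seminorm $\|\cdot\|_\Omega$.

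The parameters $K,\nu,\mu$ are defined in Section 3. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $d,K,\nu$. We take $n$ large, and "w.h.p." means with probability tending to one. Set

$$\ell=\mu\log n,\qquad \eta=1/\ell,\qquad \rho=\ell/\sqrt n,\qquad \kappa_h=7+r\rho^{2h},\qquad \omega=\ell^{d+1}\sqrt{r/n^d}.$$

**Tensor preliminaries:** A *slice* consists of the $n^{d-1}$ entries obtained by fixing one index. For $J\subseteq[d]$, let $u_{i,J}=\bigotimes_{m\in J}u_{i,m}$. Write $t_i=u_{i,[d]}$ and $\bar m=[d]\setminus\{m\}$. Factors of a tensor product are always placed in their own modes. If $y$ is a tensor in the modes $\bar m$, then $Y[y]\in\mathbb R^n$ is the contraction of $Y$ with $y$.

**The relaxation:** The variables are scalars $\tau_j$ and vectors $x_{j,m}\in\mathbb R^n$, for $j\in[r]$ and $m\in[d]$. Put $s_j=x_{j,[d]}$ and $X=\sum_j\tau_js_j$. The constraints are:

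- **(C1)** $1\le\tau_j\le K$, $\|x_{j,m}\|^2=1$, $\|x_{j,m}\|_\infty\le\mu/\sqrt n$, and $\|X\|_\infty\le\omega$.
- **(C2)** $|\langle x_{j,m},x_{l,m}\rangle|\le\rho$ for $j\ne l$.
- **(C3)** For each nonempty $J$, the family $\{x_{j,J}\}_j$ is $\kappa_{|J|}$-Bessel. If $|J|\ge d-1$, it is $\frac32$-Bessel.
- **(C4)** $\|s_j\|_4^4\le(\nu/n)^d$, and $\{s_j\circ s_l\}_{j<l}$ is $7(\nu/n)^d$-Bessel.

We turn these into polynomial equations using slack variables. A scalar inequality $f\ge0$ becomes $f=y^2$. A Bessel bound becomes the two equations $bI-MM^\top=BB^\top$ and $bI-M^\top M=B'B'^\top$.

A *feasible pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of these equations.

> **Procedure 1: relaxed projection of $Y$.** Return a feasible $\tilde{\mathbb E}$ of degree $D$ that minimizes $\tilde{\mathbb E}\|X-Y\|^2$.

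> **Algorithm 1.** Input: $T$, $\Omega$, and the parameters $r,p,K,\mu,\nu,\varepsilon,\delta$.
>
> 1. Set $b_0=\lfloor\varepsilon pn^{d-1}\rfloor$ and $Y^{(0)}=0$.
> 2. For $t=0,1,\dots,O(\log(n/\delta))$:
>    - Let $\tilde{\mathbb E}_t$ be the relaxed projection of $Y^{(t)}$, and put $L^{(t)}=\tilde{\mathbb E}_tX$.
>    - Order the observed entries by $|T-L^{(t)}|$, breaking ties arbitrarily. Let $A_t$ consist of those that are among the $2b_0$ largest in each of their $d$ slices.
>    - Put $Y^{(t+1)}=L^{(t)}+p^{-1}(T-L^{(t)})_{\Omega\setminus A_t}$.
> 3. For the last $t$, return $\hat L=L^{(t)}$ and $\hat S=(T-\hat L)_\Omega$.
> 4. Apply Jennrich's algorithm to $\tilde{\mathbb E}_t\sum_j\tau_js_j^{\otimes3}$, viewed as a third-order tensor over $\mathbb R^{n^d}$. Trace out the last two factors of each resulting term, and return the results $\hat L_1,\dots,\hat L_r$.

**Computational complexity:** Procedure 1 is a semidefinite program of size $n^{O(D)}$, and $D$ will be constant. As is customary, we analyze exact solutions. All variables are bounded and the certificates in Appendix B have polynomially bounded coefficients, so precision $(\delta/n)^{O(1)}$ suffices. The running time is $\mathrm{poly}(n,\log(1/\delta))$.

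## 3 Theoretical Guarantees

Fix $d\ge3$ and $K,\nu\ge1$. The incoherence $\mu\ge1$ may grow with $n$.

**(L)** The weights satisfy $1\le\sigma_i\le K$. The $u_{i,m}$ are unit vectors with $\|u_{i,m}\|_\infty\le\mu/\sqrt n$ and $\|u_{i,m}\|_4^4\le\nu/n$. The weights and the absolute values of the coordinates are otherwise arbitrary. Given these, the signs of all coordinates are independent and uniform.

Random sign vectors satisfy (L) with $\mu=\nu=1$. Independent uniform unit vectors satisfy it w.h.p. with $\mu=O(\sqrt{\log n})$ and $\nu=4$.

**(O)** Each entry belongs to $\Omega$ with probability $p\le1$, independently of the other entries and of $L^*$, where

$$p\,n^{d/2}\ge r\,(\mu\log n)^{20d}.$$

**(S)** $S^*$ is supported on $\Omega$ and has at most $\varepsilon pn^{d-1}$ nonzero entries in each slice.

**Theorem 1 (Recovery from a constant fraction of corruptions).** *There are constants $\varepsilon,D,c>0$, depending only on $d,K,\nu$, such that under (L) and (O) the following holds w.h.p. For every $S^*$ satisfying (S), every $Z$ and every $\delta\in(0,1)$, Algorithm 1 returns $\hat L$ with*

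$$\|\hat L-L^*\|\le\delta+c\|Z\|_\Omega .$$

*If $Z=0$, then also $\|\hat S-S^*\|\le\delta$. If $\|Z\|_\Omega\le(\delta/n)^c$, then w.h.p. over step 4, and up to a permutation, $\|\hat L_i-\sigma_it_i\|\le\delta$ for all $i$.*

A bound on each slice is necessary. Changing the sign of one coordinate of $u_{1,1}$ changes only one slice, so an adversary who controls half of that slice can make the two tensors indistinguishable.

**Comparison with matrix methods:** Once a matrix has full rank, its rank bound places no restriction on its entries and cannot identify even one error.

**Corollary 1 (Superiority of tensor methods).** *Let $d=3$, $p=1$, $Z=0$ and $n\le r\le n^{3/2}/\log^{91}n$. Let the factors be independent uniform unit vectors, with weights in $[1,K]$. Almost surely, every slice and every flattening of $L^*$ has full rank $n$. Nevertheless, w.h.p. Algorithm 1 recovers $L^*$ and its components from any $\varepsilon n^2$ corruptions per slice.*

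**Corollary 2 (Symmetric tensors).** *Let $L^*=\sum_i\sigma_iu_i^{\otimes d}$, with independent uniform unit vectors $u_i$ and weights in $[1,K]$. Suppose that $Z=0$, that entries are sampled independently with $pn^{d/2}\ge r\log^{31d}n$, and that (S) holds with a small enough $\varepsilon=\varepsilon(d,K)>0$. Then w.h.p. all terms $\sigma_iu_i^{\otimes d}$ can be recovered to error $\delta$ in time $\mathrm{poly}(n,\log(1/\delta))$.*

These results are proved in Appendices C and D.

### 3.1 Analysis of Procedure 1

We measure progress by $\tilde{\mathbb E}\|X-L^*\|^2$. Define

$$\mathcal H(k)=\{\tilde{\mathbb E}X-L^*:\ \tilde{\mathbb E}\text{ feasible of degree }D,\ \ \tilde{\mathbb E}\|X-L^*\|^2\le k\}.$$

This set does not depend on $\Omega$, $S^*$ or $Z$. Its elements satisfy $\|H\|^2\le k$.

Let $h_1=\lfloor(d-1)/2\rfloor$ and $h_2=\lceil(d-1)/2\rceil$. For a tensor $\Xi$ and a mode $m$, view the slices $\Xi_1,\dots,\Xi_n$ in that mode as $n^{h_1}\times n^{h_2}$ matrices, and set

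$$\|\Xi\|_{\rm tw}^2=\max_m\Big\|\sum_a\Xi_a\otimes\Xi_a^\top\Big\|.$$

**Theorem 2 (Structure of the projection error).** *Assume (L) and $r\le n^{d/2}/\ell^{20d}$. For each $\gamma\in(0,1)$ there are constants $D,C$, depending only on $\gamma,d,K,\nu$, such that the following holds w.h.p. For all $k>0$, every $H\in\mathcal H(k)$ satisfies $\|H\|_\infty\le2\omega$ and can be written as $H=V+G$, where:*

*(a) $V=\sum_mV_m$ and $V_m=\sum_i\Delta_{i,m}\otimes u_{i,\bar m}$, with $\sum_{i,m}\|\Delta_{i,m}\|^2\le Ck$ and $\|\Delta_{i,m}\|_\infty\le C\mu/\sqrt n$;*

*(b) $\|\mathrm{tail}_\theta(G)\|\le\gamma\sqrt k$ for $\theta=C\sqrt{k/n^d}$;*

*(c) $|\langle\Xi,G\rangle|\le Ck\|\Xi\|_{\rm tw}$ for every tensor $\Xi$.*

*Moreover, the corresponding pseudo-expectation satisfies*

*(d) $\|\tilde{\mathbb E}\sum_j\tau_js_j^{\otimes3}-\sum_i\sigma_it_i^{\otimes3}\|\le C\sqrt{rk}$.*

The proof is in Appendix B.

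## 4 Conclusion

For random tensors with comparable weights, a constant fraction of adversarial errors costs at most logarithmic factors in rank and sample size, relative to the best known polynomial-time algorithms for clean data. The result is theoretical: $\varepsilon$ is small, the degree $D$ is large, and neither has been optimized. Open directions are a practical algorithm, a guarantee independent of $K$, and the largest $\varepsilon$ achievable in polynomial time.

## A Bounds for random tensors

Since $1\le r\le n^{d/2}/\ell^{20d}$, we have $\rho\le\ell^{-19}$ and $r\rho^d\le\ell^{-19d}$. Expanding $\kappa_h$, and using $2d-3\ge d$ and $2h_1+2\ge d$, gives

$$\rho^{d-2}\kappa_1+\rho\,\kappa_{d-2}+\rho\sqrt{\kappa_{h_1}\kappa_{h_2}}+r\rho^d\lesssim\ell^{-19}.\tag{2}$$

We use the following standard inequalities. Matrix dimensions are at most $N=n^{O(1)}$.

- **Matrix Chernoff [21].** Let $M$ be a sum of independent positive semidefinite matrices of norm at most $b$. Then $\Pr(\|M\|\ge t)\le N2^{-t/b}$ for $t\ge6\|\mathbb EM\|$. If $\mathbb EM=I$, then $\Pr(\|M-I\|>\eta)\le2Ne^{-\eta^2/(3b)}$.
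- **Matrix Bernstein and Khintchine [21, 22].** For independent centered $Y_a$, put $v=\max(\|\sum\mathbb EY_aY_a^\top\|,\|\sum\mathbb EY_a^\top Y_a\|)$. Then
$$\mathbb E\Big\|\sum Y_a\Big\|\lesssim\sqrt{v\log N}+\log N\,\big(\mathbb E\max_a\|Y_a\|^2\big)^{1/2}.$$
For fixed matrices multiplied by independent signs, the first term suffices. If $\|Y_a\|\le b$, then $\Pr(\|\sum Y_a\|\ge t)\le2Ne^{-t^2/(2v+bt)}$.
- **Convex concentration [17].** A convex $b$-Lipschitz function $f$ of independent signs satisfies $\Pr(f\ge\mathbb Ef+t)\lesssim e^{-c_0t^2/b^2}$, with $c_0>0$ absolute.

Let $\mathcal T_i=\sum_m\mathbb R^n\otimes u_{i,\bar m}$ be the tangent space at $t_i$, with orthogonal projector $\Pi_i$, and let $\mathcal T=\sum_i\mathcal T_i$. Each $v_i\in\mathcal T_i$ is an orthogonal sum

$$v_i=\sum_m\Delta_{i,m}\otimes u_{i,\bar m},\qquad \Delta_{i,m}\perp u_{i,m}\ \text{ for }m\ge2.\tag{3}$$

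**Lemma 1 (Regularity of the components).** *W.h.p. the following hold.*

*(i) For $|J|\ge d-1$, the Gram matrix of $\{u_{i,J}\}_i$ is within $\eta$ of $I$.*

*(ii) The true decomposition satisfies (C1)–(C4).*

*(iii) For each $m$, write $u_{i,\bar m}=y_i\otimes z_i$, where $y_i$ has $h_1$ modes and $z_i$ has $h_2$ modes. Then*

$$N_m=\sum_{i\ne l}\sigma_i\sigma_l\langle u_{i,m},u_{l,m}\rangle(y_i\otimes z_l)(y_l\otimes z_i)^\top\quad\text{satisfies}\quad\|N_m\|\le\eta .$$

*(iv) For all $v_i\in\mathcal T_i$, $\|\sum_iv_i\|^2=(1\pm O(\eta))\sum_i\|v_i\|^2$. Hence the eigenvalues of $\sum_i\Pi_i$ on $\mathcal T$ are $1\pm O(\eta)$.*

*Proof.* Hoeffding's inequality and a union bound give (C2) and $\|L^*\|_\infty\le\omega$. The rest of (C1) and the first part of (C4) follow from (L).

Let $M\succeq0$ be fixed. Let $\Gamma=\sum_a\xi_a\xi_a^\top$, where the $\xi_a$ are independent, $\|\xi_a\|_\infty^2\le b$, and $\mathbb E\Gamma$ is diagonal. Then $M\circ\Gamma=\sum_a\mathrm{diag}(\xi_a)M\,\mathrm{diag}(\xi_a)$ has summands of norm at most $b\|M\|$. By matrix Chernoff, w.h.p.

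$$\|M\circ\Gamma\|\le6\|M\circ\mathbb E\Gamma\|+b\|M\|\log^2n.\tag{4}$$

Apply (4) one mode at a time, starting from the all-ones matrix, with $\xi_a=(u_{i,m}(a))_i$. The norm after $h$ modes is at most $6+\rho^2\kappa_{h-1}\le\kappa_h$. At step $d-1$ the mean is $I$ and the summands have norm at most $\rho^2\kappa_{d-2}\lesssim\ell^{-38}$. This gives (i) for $|J|=d-1$. Schur multiplication by a Gram matrix with unit diagonal preserves the bounds $(1\pm\eta)I$, which gives $|J|=d$. Thus (C3) holds.

Next use $\xi_a=(u_{i,m}(a)u_{l,m}(a))_{i<l}$. Here $\mathbb E\Gamma$ is diagonal with entries at most $\nu/n$. By (4), the norms $b_h$ after $h$ modes satisfy $b_h\le6(\nu/n)^h+\rho^4b_{h-1}$, starting from at most $r^2$. Since $\rho^4=o(1/n)$ and $r^2\rho^{4d}=o(n^{-d})$, this proves (C4).

For (iii), condition on the modes other than $m$, and let $\xi_{ia}$ be the sign of $u_{i,m}(a)$. Then

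$$N_m=\sum_a\sum_{i\ne l}\xi_{ia}\xi_{la}\,c_{ila}B_{il},\qquad B_{il}=(y_i\otimes z_l)(y_l\otimes z_i)^\top,\qquad |c_{ila}|\lesssim\mu^2/n.$$

By decoupling [8], replacing the second family of signs with an independent copy costs a constant factor in the expected norm. Two applications of Khintchine's inequality then bound $\mathbb E\|N_m\|$ by $O(\log n)$ times the largest norm of four block matrices. These arise by placing each of the indices $(i,a)$ and $(l,a)$ among the block rows or the block columns.

If both are on the same side, the squared norm is

$$\lesssim\frac{\mu^4}{n}\Big\|\sum_iy_iy_i^\top\otimes\sum_lz_lz_l^\top\Big\|\le\frac{\mu^4\kappa_{h_1}\kappa_{h_2}}{n}\lesssim\ell^{-36}.$$

Otherwise the matrix is block diagonal in $a$. For one placement, a block has bilinear form $\sum_{i\ne l}c_{ila}\langle f_i,y_i\otimes z_l\rangle\langle f'_l,y_l\otimes z_i\rangle$. Since $\sum_l\langle f_i,y_i\otimes z_l\rangle^2\le\kappa_{h_2}\|f_i\|^2$, and likewise for $f'_l$, its norm is $O(\mu^2\kappa_{h_2}/n)$. The other placement gives $O(\mu^2\kappa_{h_1}/n)$. So $\mathbb E\|N_m\|\lesssim\ell^{-17}$, and Markov's inequality proves (iii).

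For (iv), expand $\|\sum_iv_i\|^2$ using (3). Terms from the same mode are controlled by (i). The cross term of modes $m\ne m'$ is at most

$$\rho^{d-2}\sum_{i\ne l}|\langle\Delta_{i,m},u_{l,m}\rangle\langle u_{i,m'},\Delta_{l,m'}\rangle|\le\rho^{d-2}\kappa_1\sum_i\|v_i\|^2$$

in absolute value. Now use (2). ∎

The slices of $V_m$ in mode $m$ have the form $M_w=\sum_iw_iu_{i,\bar m}$. All such tensors are nearly flat.

**Lemma 2 (Flatness of slices).** *For each $\gamma>0$ there is a constant $\Lambda(\gamma)$ such that w.h.p., for all $m$ and all $w\in\mathbb R^r$,*

$$\|\mathrm{tail}_{\theta_w}(M_w)\|\le\gamma\|w\|,\qquad\text{where }\theta_w=\Lambda(\gamma)\,\|w\|\,n^{-(d-1)/2}.$$

*Proof.* Fix $m'\ne m$. Condition on the remaining $d-2$ modes, whose products form a $\kappa_{d-2}$-Bessel family. Let $f(w)=\|\mathrm{tail}_\theta(M_w)\|$ with $\theta=\Lambda_0n^{-(d-1)/2}$. For $\|w\|\le1$, the fourth-moment bound for sign sums and Cauchy–Schwarz give

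$$\mathbb Ef(w)^2\le\theta^{-2}\,\mathbb E\|M_w\|_4^4\le3\theta^{-2}\sum_iw_i^2\|u_{i,\bar m}\|_4^4\le3\nu^{d-1}/\Lambda_0^2.$$

Choose $\Lambda_0$ so that this is at most $\gamma^2$.

Put $b=\lceil\sqrt n\rceil$. For $h\in[d]$, let $\mathcal W_h$ consist of the vectors in the unit ball with at most $b^h$ nonzero entries and $\|w\|_\infty^2\le b^{1-h}$. The value $f(w)$ is the distance from $M_w$ to a cube, so it is convex in the signs of mode $m'$. For $w\in\mathcal W_h$, its squared Lipschitz constant in those signs is at most

$$\kappa_{d-2}\,b^{1-h}\mu^2/n\lesssim b^{-h}\ell^{-18}.$$

Hence $\Pr(f(w)>2\gamma)\lesssim\exp(-c'\gamma^2b^h\ell^{18})$ for a constant $c'>0$.

The set $\mathcal W_h$ has a $\gamma$-net of size $\exp(O(b^h\log n))$, and $f$ is $2$-Lipschitz in $w$ by Lemma 1(i). So w.h.p. $f\le4\gamma$ on every $\mathcal W_h$. Since $r\le b^d$, sorting the coordinates by magnitude writes any unit vector as a sum of one vector from each $\mathcal W_h$. Thus $\|\mathrm{tail}_{d\theta}(M_w)\|\le4d\gamma$ for all unit $w$. Rescale $\gamma$. ∎

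**Lemma 3 (Sparse sign tensors).** *Under (O), let $\Xi$ have independent entries equal to $\pm1/p$ with probability $p/2$ each, and zero otherwise. Then $\omega\,\mathbb E\|\Xi\|_{\rm tw}\lesssim\ell^{-20}$.*

*Proof.* Fix a mode, and let $M_a=p\,\Xi_a$ and $Y_a=M_a\otimes M_a^\top$. The mean $\mathbb EY_a$ is $p$ times a permutation matrix. Pairing signs shows that $\mathbb EY_aY_a^\top$ and $\mathbb EY_a^\top Y_a$ are diagonal, with entries at most $n^{d-1}p^2+p$. So the variance parameter of $\sum_a(Y_a-\mathbb EY_a)$ is at most $2n^dp^2$.

By Bernstein's inequality, with probability at least $1-n^{-10d}$,

$$\|Y_a\|=\|M_a\|^2\lesssim(pn^{h_2}+1)\log^2n\lesssim pn^{d/2}\log^2n.$$

Also $\|Y_a\|\le n^d$ always. The expectation bound now gives $\mathbb E\|\sum_aY_a\|\lesssim pn^{d/2}\log^3n$. Therefore

$$\omega\,\mathbb E\|\Xi\|_{\rm tw}\lesssim\ell^{d+3}\sqrt{r/(pn^{d/2})}\le\ell^{-20}.\qquad∎$$

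## B Proof of Theorem 2

Assume the conclusions of Lemma 1. In this appendix, an inequality between polynomials means that their difference is a sum of squares modulo the constraint equations, with degree independent of $n$. Such inequalities can be added and multiplied by nonnegative polynomials. They hold under every feasible $\tilde{\mathbb E}$ of sufficiently large constant degree.

We write $|f|\le g$ for $-g\le f\le g$. Besides Cauchy–Schwarz, the Bessel bounds, and fixed positive semidefinite quadratic forms, we use the following rules, all valid in this sense:

- $|\langle y,y'\rangle|\le\frac12(\|y\|^2+\|y'\|^2)$.
- If $|f|\le g$ and $|f'|\le g'$, then $|ff'|\le gg'$. This follows from $2(gg'-ff')=(g-f)(g'+f')+(g+f)(g'-f')$.
- If $w_i\ge0$, then $\|\sum_iw_iy_i\|^2\le(\sum_iw_i)\sum_iw_i\|y_i\|^2$.

Let $\Pi_0$ project onto $\mathrm{span}\{t_i\}$, and write $\Pi_0s_j=\sum_i\lambda_{ij}t_i$. Each $\lambda_{ij}$ is linear in $s_j$. Define

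$$E=X-L^*,\qquad g_j=\|s_j-\Pi_0s_j\|^2,\qquad\Phi=\sum_jg_j,$$

$$\alpha_{ij,J}=\langle u_{i,J},x_{j,J}\rangle,\qquad P_{ij}=\langle t_i,s_j\rangle,\qquad e_{ij}=1-P_{ij}^2,\qquad x^\perp_{ij,m}=x_{j,m}-\alpha_{ij,m}u_{i,m}.$$

Then $0\le g_j\le e_{ij}\le1$ and $\|x^\perp_{ij,m}\|^2\le e_{ij}\le\sum_{m'}\|x^\perp_{ij,m'}\|^2$. Both $\{t_i\}$ and $\{s_j\}$ are $\frac32$-Bessel. Hence, if $e,e'$ are two different entries in one row or one column of $(e_{ij})$,

$$e+e'\ge\tfrac12,\qquad e^2+e'^2\ge\tfrac18.\tag{5}$$

The main task is to prove $\Phi\lesssim\|E\|^2$. We begin with polynomial weights that match candidates to true components. The weight $w_{0j}$ is the unmatched part of candidate $j$. Sums over $i$ always run over $[r]$.

**Lemma 4 (Matching weights).** *For each integer $q\ge1$ there are polynomials $w_{ij},w_{0j}\ge0$ with $w_{0j}+\sum_iw_{ij}=1$ and $\sum_jw_{ij}\le6$, such that*

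$$\sum_iw_{ij}e_{ij}\lesssim g_j,\qquad\sum_iw_{ij}e_{ij}^2\lesssim g_j/q,\qquad w_{0j}\lesssim q^2g_j^2+\eta g_j .$$

*The implied constants do not depend on $q$.*

*Proof.* Drop the index $j$. Lemma 1(i) gives $\sum_i\lambda_i^2\le2$.

Apply the projector $I-x_mx_m^\top$ in mode $m$ to $s-\Pi_0s$. It annihilates $s$ and leaves $-\sum_i\lambda_i\,(I-x_mx_m^\top)u_{i,m}\otimes u_{i,\bar m}$. By Lemma 1(i), $(1-\eta)\sum_i\lambda_i^2(1-\alpha_{i,m}^2)\le g$. Summing over $m$ and then using (5), we obtain

$$\sum_i\lambda_i^2e_i\lesssim g,\qquad\sum_{i\ne l}\lambda_i^2\lambda_l^2\le2\sum_{i\ne l}\lambda_i^2\lambda_l^2(e_i+e_l)\lesssim g.\tag{6}$$

Let $\phi=1-\sum_i\lambda_i^2P_i^{2q}$, so that $|\phi|\le1$. Since $1=g+\|\Pi_0s\|^2$,

$$\phi=g+\sum_{i\ne l}\langle t_i,t_l\rangle\lambda_i\lambda_l+\sum_i\lambda_i^2(1-P_i^{2q}).$$

By Cauchy–Schwarz and (6), the square of the middle term is $O(r^2\rho^{2d}g)$. The last term lies between $0$ and $O(qg)$. Hence $\phi^2\lesssim q^2g^2+\eta g$.

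Set $w_0=\phi^2$ and $w_i=(1+\phi)\lambda_i^2P_i^{2q}$. Then $\sum_iw_i=1-\phi^2$. Also $w_i\le4P_i^2$, which gives the bound on $\sum_jw_{ij}$. The remaining bounds follow from (6) and $qP_i^{2q}e_i\le1-P_i^{2q}\le1$. ∎

The next lemma says that few candidates are far from the true components.

**Lemma 5 (Coarse stability).** *For each fixed $\beta\in(0,1)$ and large $n$,*

$$\sum_jg_j^2\le\beta\,\Phi+O(1/\beta)\,\|E\|^2.$$

*Proof.* Let $y$ be a product of unit vectors in the modes $\bar m$. We first claim that

$$\|X[x_{j,\bar m}]-\tau_jx_{j,m}\|^2\lesssim\eta,\qquad\big(\langle X,x_{j,m}\otimes y\rangle-\tau_j\langle x_{j,\bar m},y\rangle\big)^2\lesssim\eta.\tag{7}$$

Both expressions are sums over $l\ne j$. By (C2) and (C3), the first is $O(\kappa_1r\rho^{2d-2})$. In the second, split $\bar m$ into groups of sizes $h_1,h_2$ and apply Cauchy–Schwarz to get $O(\rho^2\kappa_{h_1}\kappa_{h_2})$. So (7) follows from (2). The same bounds hold with $L^*,\sigma_i,u_i$ in place of $X,\tau_j,x_j$.

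Define

$$\chi_j=\sum_m\|E[x_{j,\bar m}]\|^2+\sum_{m,h}\sum_i\alpha_{ij,\bar m}^2\|E[u_{i,\bar h}]\|^2 .$$

The Bessel bounds give $\sum_j\chi_j\lesssim\|E\|^2$.

Fix $j$ and drop it from the notation. Fix a mode $m$, and put $b_i=\alpha_{i,\bar m}$, so that $\sum_ib_i^2\le\frac32$. We show that

$$\Big(1-\sum_ib_i^2\Big)^2\lesssim\chi+\eta.\tag{8}$$

Write $\tau^2(1-\sum_ib_i^2)=B_1+B_2$, where

$$B_1=\tau^2-\sum_i\sigma_i^2b_i^2,\qquad B_2=\sum_i(\sigma_i^2-\tau^2)b_i^2.$$

*The term $B_1$.* Let $z=L^*[x_{\bar m}]$. The difference $\|z\|^2-\sum_i\sigma_i^2b_i^2$ is the quadratic form of $N_m$ at $x_{\bar m}$, so its absolute value is at most $\eta$. In particular $\|z\|^2\lesssim1$. By (7), $\|z-\tau x_m\|^2\lesssim\chi+\eta$. Since $\|z\|^2-\tau^2=\langle z-\tau x_m,z+\tau x_m\rangle$, we get $B_1^2\lesssim\chi+\eta$.

*The term $B_2$.* Pick $h\ne m$, and put $J=[d]\setminus\{m,h\}$ and $f_i=(\sigma_i^2-\tau^2)b_i$. Then $B_2=\langle x_J,\sum_if_i\alpha_{i,h}u_{i,J}\rangle$, and so

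$$B_2^2\le\sum_if_i^2\alpha_{i,h}^2+\sum_{i\ne l}\langle u_{i,J},u_{l,J}\rangle(f_i\alpha_{l,h})(f_l\alpha_{i,h}).$$

The second sum is at most $\rho^{d-2}\sum_if_i^2\sum_l\alpha_{l,h}^2\lesssim\rho^{d-2}\kappa_1\lesssim\eta$. For the first sum, use the identity

$$(\tau^2-\sigma_i^2)\alpha_{i,h}=\sigma_i(\tau\alpha_{i,\bar h}-\sigma_i\alpha_{i,h})+\tau(\tau\alpha_{i,h}-\sigma_i\alpha_{i,\bar h}).$$

By (7) for $X$ and for $L^*$, the two brackets equal $\langle E,x_h\otimes u_{i,\bar h}\rangle$ and $\langle E,u_{i,h}\otimes x_{\bar h}\rangle$, up to errors whose squares are $O(\eta)$. Hence

$$\sum_if_i^2\alpha_{i,h}^2\lesssim\sum_ib_i^2\big(\|E[u_{i,\bar h}]\|^2+\|E[x_{\bar h}]\|^2+\eta\big)\lesssim\chi+\eta .$$

As $\tau\ge1$, this proves (8).

Now $\|\Pi_is\|^2=\sum_m\alpha_{i,\bar m}^2-(d-1)P_i^2$. Lemma 1 gives $\sum_i\|\Pi_is\|^2\le1+O(\eta)$ and $g\le1-\sum_iP_i^2+O(\eta)$. Together these yield

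$$0\le(d-1)g\le\sum_m\Big(1-\sum_i\alpha_{i,\bar m}^2\Big)+O(\eta).$$

Squaring and applying (8) gives $g^2\lesssim\chi+\eta$. For large $n$ it follows that $g\le\beta/2+g^2/(2\beta)\le\beta+O(\chi/\beta)$. Multiply by $g$, use $0\le g\le1$, and sum over $j$. ∎

With the weights of Lemma 4, split the error as $E=\sum_iv_i+F+R$, where

$$v_i=\sum_jw_{ij}\tau_j\Pi_is_j-\sigma_it_i\in\mathcal T_i,\qquad F=\sum_jw_{0j}\tau_js_j,\qquad R=\sum_{i,j}w_{ij}\tau_j(I-\Pi_i)s_j .$$

Put $W=\sum_jw_{0j}$ and $Q=\sum_{i,j}w_{ij}e_{ij}^2$. Then $\|F\|^2\lesssim W$ and $Q\lesssim\Phi/q$.

**Lemma 6 (Second-order term).** *With a constant independent of $q$, $\|R\|^2\lesssim(1/q+\eta)\Phi$.*

*Proof.* Expand each factor of $s_j$ as $\alpha_{ij,m}u_{i,m}+x^\perp_{ij,m}$. Then $(I-\Pi_i)s_j$ is the sum of the terms with at least two perpendicular factors. Grouping these by the first two such modes gives

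$$(I-\Pi_i)s_j=\sum_{m<m'}y_{ij}^{mm'}.\tag{9}$$

The product $y_{ij}^{mm'}$ has factors $x^\perp_{ij,m}$ and $x^\perp_{ij,m'}$ in modes $m,m'$. It has factors $\alpha_{ij,h}u_{i,h}$ in the other modes $h<m'$, and $x_{j,h}$ in the modes $h>m'$. Its squared norm is at most $e_{ij}^2$.

Fix $m<m'$, and expand $\|\sum_{i,j}w_{ij}\tau_jy_{ij}^{mm'}\|^2$ over pairs $(i,j),(i',j')$. The row and column sums of the weights are bounded, so pairs with $i=i'$ or $j=j'$ contribute $O(Q)$.

For any other pair, each of the remaining $d-2$ modes contributes a factor of absolute value at most $\rho$. These pairs therefore contribute at most a constant times

$$\rho^{d-2}\sum_{h\in\{m,m'\}}\ \sum_{i,j,i',j'}w_{ij}w_{i'j'}\langle x^\perp_{ij,h},x^\perp_{i'j',h}\rangle^2 .$$

For any vector $z$,

$$\sum_{i',j'}w_{i'j'}\langle z,x^\perp_{i'j',h}\rangle^2\le2\sum_{j'}\langle z,x_{j',h}\rangle^2+12\sum_{i'}\langle z,u_{i',h}\rangle^2\le14\kappa_1\|z\|^2 .$$

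So their total is $\lesssim\rho^{d-2}\kappa_1\sum_{i,j}w_{ij}e_{ij}\lesssim\eta\Phi$. ∎

**Lemma 7 (Frobenius stability).** $\Phi\lesssim\|E\|^2$.

*Proof.* Let $z_{ij}=\Pi_is_j-P_{ij}t_i$. By (9), $e_{ij}-O(e_{ij}^2)\le\|z_{ij}\|^2\le1$. The part of $v_i$ orthogonal to $t_i$ is $\sum_jw_{ij}\tau_jz_{ij}$. By (5),

$$\sum_i\sum_{j\ne j'}w_{ij}w_{ij'}+\sum_j\sum_{i\ne i'}w_{ij}w_{i'j}\lesssim Q.\tag{10}$$

Expanding the square therefore gives $\sum_i\|v_i\|^2\ge\sum_{i,j}w_{ij}^2e_{ij}-O(Q)$. For each $j$,

$$\sum_iw_{ij}^2e_{ij}\ge g_j\Big((1-w_{0j})^2-\sum_{i\ne i'}w_{ij}w_{i'j}\Big)\ge g_j-2w_{0j}-\sum_{i\ne i'}w_{ij}w_{i'j}.$$

Using (10) again, $\Phi\lesssim\sum_i\|v_i\|^2+W+Q$. By Lemma 1(iv),

$$\sum_i\|v_i\|^2\lesssim\|E\|^2+\|F\|^2+\|R\|^2.\tag{11}$$

Lemmas 4 and 6 now give a constant $C_0\ge1$, independent of $q$, with

$$\Phi\le C_0\Big(\|E\|^2+q^2\sum_jg_j^2+(1/q+\eta)\Phi\Big).$$

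Take $q=\lceil4C_0\rceil$ and apply Lemma 5 with $\beta=1/(4C_0q^2)$. For large $n$, the coefficient of $\Phi$ on the right is at most $3/4$, and the lemma follows. ∎

**Proof of Theorem 2.** The conclusion of Lemma 7 does not involve $q$, so we may now choose $q$ afresh. Suppose $\tilde{\mathbb E}\|E\|^2\le k$. Then $\tilde{\mathbb E}\Phi\lesssim k$. By Lemma 6, a large constant $q=q(\gamma)$ gives $\tilde{\mathbb E}\|R\|^2\le\gamma^2k/4$. Also $\tilde{\mathbb E}W\lesssim q^2k$. Let $D$ exceed the degrees of all certificates in this appendix, and put

$$V=\tilde{\mathbb E}\sum_iv_i,\qquad G=\tilde{\mathbb E}(F+R).$$

The bound $\|H\|_\infty\le2\omega$ follows from (C1).

*Part (a).* The coefficients of $\tilde{\mathbb E}v_i$ in (3) are

$$\Delta_{i,1}=\tilde{\mathbb E}\sum_jw_{ij}\tau_j\alpha_{ij,\bar1}\,x_{j,1}-\sigma_iu_{i,1},\qquad\Delta_{i,m}=\tilde{\mathbb E}\sum_jw_{ij}\tau_j\alpha_{ij,\bar m}\,x^\perp_{ij,m}\quad(m\ge2).$$

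Their entries are $O(\mu/\sqrt n)$ by (C1) and Lemma 4. Their total squared norm is $O(q^2k)$ by (11).

*Part (b).* For $U=\sum_jf_js_j$ we have $U\circ U=\sum_jf_j^2\,s_j\circ s_j+2\sum_{j<l}f_jf_l\,s_j\circ s_l$. So (C4) gives $\|U\|_4^4\lesssim n^{-d}(\sum_jf_j^2)^2$.

Fix a real tensor $\Psi$ with $\|\Psi\|_{4/3}=1$. Take $f_j=\langle\Psi,s_j\rangle$ and $f=\sum_jf_j^2=\langle\Psi,U\rangle$. Two applications of Cauchy–Schwarz with the weights $|\Psi_a|^{4/3}$ give

$$f^4\le\|U\|_4^4\lesssim n^{-d}f^2.$$

Since $(\tilde{\mathbb E}f^2)^2\le\tilde{\mathbb E}f^4$, we get $\tilde{\mathbb E}f^2\lesssim n^{-d}$, and so $\tilde{\mathbb E}f\lesssim n^{-d/2}$. Hence

$$\langle\Psi,\tilde{\mathbb E}F\rangle\lesssim(\tilde{\mathbb E}W)^{1/2}(\tilde{\mathbb E}f)^{1/2}\lesssim q\sqrt k\,n^{-d/4}.$$

By duality, this bounds $\|\tilde{\mathbb E}F\|_4$. Therefore

$$\|\mathrm{tail}_\theta(G)\|\le\theta^{-1}\|\tilde{\mathbb E}F\|_4^2+\|\tilde{\mathbb E}R\|\le\big(O(q^2/C)+\gamma/2\big)\sqrt k,$$

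which proves (b) for large $C$.

*Part (c).* Normalize $\|\Xi\|_{\rm tw}=1$. For $y,y'$ in the two groups of modes of $\bar m$,

$$\|\Xi[y\otimes y']\|^2=(y\otimes y')^\top\Big(\sum_a\Xi_a\otimes\Xi_a^\top\Big)(y'\otimes y)\le\|y\|^2\|y'\|^2 .$$

Thus $|\langle\Xi,z\otimes y\otimes y'\rangle|\le\frac12(\|z\|^2+\|y\|^2\|y'\|^2)$. This gives $|\langle\Xi,s_j\rangle|\le1$. Taking $z=x^\perp_{ij,m}$, it also gives $|\langle\Xi,y_{ij}^{mm'}\rangle|\le e_{ij}$. So

$$|\langle\Xi,G\rangle|\lesssim\tilde{\mathbb E}\Big(W+\sum_{i,j}w_{ij}e_{ij}\Big)\lesssim q^2k .$$

*Part (d).* We have

$$s_j^{\otimes3}-\sum_i\lambda_{ij}t_i^{\otimes3}=(s_j-\Pi_0s_j)\otimes s_j^{\otimes2}+\sum_i\lambda_{ij}\,t_i\otimes(s_j^{\otimes2}-t_i^{\otimes2}).$$

Since $\|s_j^{\otimes2}-t_i^{\otimes2}\|^2=2e_{ij}$, the squared norm of this tensor is $O(g_j)$ by (6). The numbers $\sum_j\tau_j\lambda_{ij}-\sigma_i$ are the coordinates of $\Pi_0E$ in the basis $\{t_i\}$. Hence

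$$\Big\|\sum_j\tau_js_j^{\otimes3}-\sum_i\sigma_it_i^{\otimes3}\Big\|^2\lesssim r\Phi+\|E\|^2.$$

Applying $\tilde{\mathbb E}$ finishes the proof. ∎

## C Proof of Theorem 1

From here on, all inequalities are between real numbers. We condition on an $L^*$ for which Lemmas 1 and 2 and Theorem 2 hold, so the remaining randomness is $\Omega$. Write

$$\mathrm{dev}(Y,Y')=\langle Y,Y'\rangle_\Omega-\langle Y,Y'\rangle.$$

**Lemma 8 (Sampling the tangent space).** *Fix $\gamma'>0$, and let $\theta_w$ be as in Lemma 2 for $\gamma'$. W.h.p.:*

*(i) $|\mathrm{dev}(V,V')|\le\eta\|V\|\|V'\|$ for all $V,V'\in\mathcal T$.*

*(ii) For all $w$, with $M_w$ placed in any slice of its mode, $\|\mathrm{tail}_{2\theta_w}(M_w)\|_\Omega\le3\gamma'\|w\|$.*

*Proof.* By Lemma 1(iv), the projection of a standard basis tensor onto $\mathcal T$ has squared norm at most $2dr(\mu^2/n)^{d-1}$. By (O), this is at most $p\ell^{-20}$. Matrix Chernoff on $\mathcal T$ gives (i).

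For (ii), take $\|w\|=1$, and write $M=M_w$, $\theta=\theta_w$ and $M'=\min(|M|,2\theta)$. The quantity $\|M'\|_\Omega^2$ is a sum of independent nonnegative terms of size at most $4\Lambda(\gamma')^2/(pn^{d-1})$, with total mean at most $2$. Also $pn^{d-1}\ge r\ell^{20d}$. Bernstein's inequality and an $n^{-d}$-net of size $\exp(O(r\log n))$ give $|\mathrm{dev}(M',M')|=o(1)$, uniformly over $w$ and over slices.

When placed in a slice, $M$ belongs to $\mathcal T$, so (i) gives $|\mathrm{dev}(M,M)|=o(1)$. Entrywise,

$$\mathrm{tail}_{2\theta}(M)^2\le M^2-M'^2\le4\,\mathrm{tail}_\theta(M)^2 .$$

Lemma 2 now gives $\|\mathrm{tail}_{2\theta}(M)\|_\Omega^2\le4\gamma'^2+o(1)$. ∎

**Lemma 9 (Sampling the projection error).** *Fix $\gamma\in(0,1)$, and take $D$ from Theorem 2. There is a constant $\varepsilon>0$ such that the following holds w.h.p. Let $k\le12K^2r$ be any integer power of two, let $H,H'\in\mathcal H(k)$, and let $A\subseteq\Omega$ have at most $3\varepsilon pn^{d-1}$ entries per slice. Then*

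$$|\mathrm{dev}(H,H')|\lesssim\gamma k,\qquad\|H_A\|_\Omega\lesssim\gamma\sqrt k,$$

*with implied constants independent of $\gamma$.*

*Proof.* Write $H=V+G$, with $C$ and $\theta$ as in Theorem 2. Use Lemma 8 with $\gamma'=\gamma/\sqrt C$, and put $\Lambda=\Lambda(\gamma')$. Let $G^\flat$ be $G$ with its entries clipped to $[-\theta,\theta]$. Put $G^\sharp=G-G^\flat$ and $H^\flat=V+G^\flat$, and decompose $H'$ in the same way. We claim that, uniformly,

$$\|G^\sharp\|+\|G^\sharp\|_\Omega\lesssim\gamma\sqrt k,\qquad|\mathrm{dev}(H^\flat,H'^\flat)|=o(k).\tag{12}$$

*Small scales.* Suppose $k\le n^{-2d}$. Theorem 2(c), applied to a standard basis tensor, gives $\|G\|_\infty\le Ck$. Since $p\ge n^{-d/2}$, both $\|G\|$ and $\|G\|_\Omega$ are at most $Ckn^{3d/4}=o(\sqrt k)$. So (12) follows from Lemma 8(i). Only $O(\log n)$ values of $k$ remain.

*Uniform convergence.* For a set $\mathcal Y$ of tensors, let $\mathrm{Rad}(\mathcal Y)=\mathbb E\sup_{Y\in\mathcal Y}|\langle\Xi,Y\rangle|$, with $\Xi$ as in Lemma 3. We use symmetrization and contraction [17]. The first gives

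$$\mathbb E\sup_{Y\in\mathcal Y}\Big|p^{-1}\sum_{a\in\Omega}Y_a-\sum_aY_a\Big|\le2\,\mathrm{Rad}(\mathcal Y).$$

The second says that applying entrywise a $b$-Lipschitz function that vanishes at zero multiplies $\mathrm{Rad}$ by at most $2b$.

Let $\mathcal V$ and $\mathcal G$ be the sets of all $V$ and $G$ that arise at scale $k$. They do not depend on $\Omega$. Put $\theta'=\theta\log n$, which is at most $\omega$. Below, $O_\gamma$ allows constants depending on $\gamma$. Theorem 2(c), Lemma 3 and $\dim\mathcal T\le dnr$ give

$$\omega\,\mathrm{Rad}(\mathcal G)=O_\gamma(k\ell^{-20}),\qquad\theta'\,\mathrm{Rad}(\mathcal V)=O_\gamma\big(\theta'\sqrt{knr/p}\big)=O_\gamma(k\ell^{-20}).$$

Let $V^\flat$ be $V$ clipped to $[-\theta',\theta']$, and let $G^\circ=\min(|G^\sharp|,5\omega)$. The entrywise square of $G^\circ$ is a $10\omega$-Lipschitz function of $G$. For products of clipped tensors, use $4yy'=(y+y')^2-(y-y')^2$ and the fact that squaring is $4\theta'$-Lipschitz on $[-2\theta',2\theta']$. It follows that the suprema of

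$$|\mathrm{dev}(G^\circ,G^\circ)|,\qquad|\mathrm{dev}(G^\flat,G'^\flat)|,\qquad|\mathrm{dev}(V^\flat,G'^\flat)|\tag{13}$$

have expectation $O_\gamma(k\ell^{-20})$. By Markov's inequality and a union bound, w.h.p. they are at most $\eta k$ at every remaining scale.

*Proof of (12).* Theorem 2(b) gives $\|G^\sharp\|\le\gamma\sqrt k$. Since $\|H\|_\infty\le2\omega$, we have entrywise

$$|G^\sharp|\le G^\circ+\mathrm{tail}_{3\omega}(V)\le G^\circ+\sum_m\mathrm{tail}_{3\omega/d}(V_m).$$

Slice $a$ of $V_m$ is $M_w$ with $w=(\Delta_{i,m}(a))_i$. By Theorem 2(a), $\|w\|\le C\mu\sqrt{r/n}$, so $2\theta_w\le3\omega/d$ for large $n$. Summing the squares of Lemma 8(ii) over slices gives $\|\mathrm{tail}_{3\omega/d}(V_m)\|_\Omega\le3\gamma\sqrt k$. By (13), $\|G^\circ\|_\Omega^2\le(\gamma^2+\eta)k$. This proves the first part of (12).

For the second part, note that $|(V-V^\flat)\circ G'^\flat|\le(V\circ V)/\log n$ entrywise. By Lemma 8(i), $|\mathrm{dev}(V-V^\flat,G'^\flat)|=o(k)$, and the same holds with $H$ and $H'$ exchanged. The other terms of $\mathrm{dev}(H^\flat,H'^\flat)$ are $o(k)$ by (13) and Lemma 8(i).

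*Conclusion.* We have $\|H^\flat\|\le\|H\|+\|G^\sharp\|\le2\sqrt k$, so (12) gives $\|H^\flat\|_\Omega\le3\sqrt k$. Expanding $H=H^\flat+G^\sharp$ and using Cauchy–Schwarz gives $|\mathrm{dev}(H,H')|\lesssim\gamma k$.

Finally, $|A|\le3\varepsilon pn^d$. Applying Lemma 8(ii) slice by slice,

$$\|H_A\|_\Omega\le\|G^\sharp\|_\Omega+C\sqrt{3\varepsilon k}+d\big(3\gamma'+2\Lambda\sqrt{3\varepsilon}\big)\sqrt{Ck}.$$

This is $O(\gamma\sqrt k)$ when $\varepsilon$ is a small enough constant. ∎

**Proof of Theorem 1.** Let $k_t=\tilde{\mathbb E}_t\|X-L^*\|^2$ and $\zeta=\|Z\|_\Omega$. By (C1) and (C3), $k_t\le6K^2r$. Fix $t$, and put $H=L^{(t)}-L^*$, $H'=L^{(t+1)}-L^*$ and $Y=Y^{(t+1)}$.

Evaluation at the true decomposition is feasible, so $\tilde{\mathbb E}_{t+1}\|X-Y\|^2\le\|L^*-Y\|^2$. Expanding gives

$$k_{t+1}\le2\langle Y-L^*,H'\rangle.\tag{14}$$

Let $U=(T-L^{(t)})_\Omega$, $A=A_t\cup\mathrm{supp}\,S^*$ and $B=\mathrm{supp}\,S^*\setminus A_t$. The set $A$ has at most $3b_0$ entries per slice.

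Every entry of $B$ lies in a slice in which $2b_0$ observed entries rank above it. At least $b_0$ of those are uncorrupted, and there $U=Z-H$. So its squared residual is at most $1/b_0$ times the sum of $(Z-H)^2$ over the observed entries of that slice. Each slice is charged at most $b_0$ times, and each entry lies in $d$ slices. Therefore

$$\|U_B\|_\Omega\le\sqrt d\,\|Z-H\|_\Omega.\tag{15}$$

The definition of $Y$ gives

$$\langle Y-L^*,H'\rangle=-\mathrm{dev}(H,H')+\langle H_A,H'_A\rangle_\Omega+\langle U_B,H'_A\rangle_\Omega+\langle Z_{\Omega\setminus A},H'\rangle_\Omega .$$

We may assume $\max(k_t,k_{t+1})>0$. Let $k$ be the least power of two that is at least this maximum, so that $H,H'\in\mathcal H(k)$. Lemma 9 implies $\|H\|_\Omega,\|H'\|_\Omega\lesssim\sqrt k$. Combining that lemma with (14) and (15),

$$k_{t+1}\lesssim\gamma k+\zeta\sqrt k .$$

The implied constant does not depend on $\gamma$. Fix $\gamma$ small enough, which also fixes $D$ and $\varepsilon$. Then

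$$k_{t+1}\le k/4+O(\zeta^2)\le\tfrac12\max(k_t,k_{t+1})+O(\zeta^2).$$

Whichever term attains the maximum, $k_{t+1}\le k_t/2+O(\zeta^2)$. Hence

$$\|L^{(t)}-L^*\|^2\le k_t\le6K^2r\,2^{-t}+O(\zeta^2).$$

This proves the claim about $\hat L$. When $Z=0$, we have $\hat S-S^*=(L^*-\hat L)_\Omega$, which proves the claim about $\hat S$.

For the components we use the stability of Jennrich's algorithm [4], in the following special case. Suppose a third-order tensor of polynomial dimension has three factor matrices of full column rank, with singular values bounded above and below by positive constants. Given this tensor to accuracy $(\delta/n)^{c_1}$, for a suitable constant $c_1$, the algorithm w.h.p. returns every rank-one term to accuracy $\delta n^{-d}$ in polynomial time.

By Lemma 1(i), this applies to $\sum_i\sigma_it_i^{\otimes3}$. Theorem 2(d) supplies the required accuracy after $O(\log(n/\delta))$ iterations, provided $\zeta\le(\delta/n)^c$ with $c$ large. Tracing out the last two factors sends $\sigma_it_i^{\otimes3}$ to $\sigma_it_i$, and increases errors by a factor of at most $n^{d/2}$. ∎

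## D Proofs of the corollaries

**Proof of Corollary 1.** Take $\mu=O(\sqrt{\log n})$ and $\nu=4$. Then $\ell^{60}=O(\log^{90}n)$, so Theorem 1 applies. For $r\ge n$, the determinant of a slice is an analytic function of the factors that is not identically zero. It is therefore nonzero almost surely. Every flattening contains a slice as a submatrix. ∎

**Proof of Corollary 2.** Choose $d+1$ disjoint blocks of $\lfloor n/(d+1)\rfloor$ coordinates. For each $h\in[d+1]$, take the subtensor whose $d$ modes range over the blocks other than $h$.

The normalized restrictions of the $u_i$ to the blocks are independent uniform unit vectors, independent of their lengths. W.h.p. all the lengths are $(1+o(1))/\sqrt{d+1}$. After multiplication by $2(d+1)^{d/2}$, each subtensor therefore satisfies (L), with $4K$ in place of $K$, and (O). Its corruption fraction per slice is $O(\varepsilon)$. Theorem 1 recovers its rank-one terms.

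We match terms across subtensors using a shared block, on which different components are nearly orthogonal. Fix a component $\sigma u^{\otimes d}$. Choose a unit representative $y_h$ of its recovered direction on block $h$, so that $u$ restricts to $c_hy_h$ there. Subtensor $h$ determines the number $\pi_h=\sigma\prod_{h'\ne h}c_{h'}$. Thus $c_h$ is proportional to $1/\pi_h$, which determines $u$ on the union of the blocks up to scale. Any one subtensor then fixes the coefficient of its $d$-th power. These operations are stable, since all $|c_h|$ and $|\pi_h|$ are $\Theta(1)$.

If some coordinates are left over, repeat with the last block changed to include them. The unchanged blocks match and scale the two results. ∎
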